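# THE PRICE OF SEARCH IN SUPPORT-ONLY HINDCASTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time operator search compares many candidate simulators on one short trajectory, and hindcasting deploys the one that replays it best. We ask how large the search can become before a good replay stops being evidence of a good forecast. Consider $M$ candidates, $h$ observed transitions, and $H\ge h$ forecast steps, and put $\kappa=1+H/h$. For nonexpansive error memory driven by stationary log-concave residuals, we determine the smallest achievable ratio $\Gamma$ between the selected and the best future error. Up to absolute constants, $\log\Gamma$ equals
$$\min_{1\le m\le h}\Big\{\frac{\log M}{m}+\frac{m+1}{2}\log\kappa\Big\},$$
and the leading constant is one as $\kappa\to\infty$. Over a wide range of pool sizes this gives $\Gamma=\exp\big((1+o(1))\sqrt{2\log M\log\kappa}\big)$. Unmodified hindcasting attains this law in every dimension, without any mixing assumption. The lower bound applies to every selector, including those that inspect the candidate maps.

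## 1 INTRODUCTION

Neural Operator Splitting (NOS) forecasts an unfamiliar system by searching over compositions of frozen operators, and its accuracy improves empirically with the search budget (Serrano et al., 2026). HINDCAST-NOS reranks the surviving compositions by their closed-loop error on the observed prefix, and reports larger gains from a wider beam (Anonymous, 2027). The search space is very large relative to the evidence. In the advection–diffusion benchmark, compositions of up to five operators from a codebook of 256 are judged on 16 frames.

The existing analysis assigns no cost to this imbalance. In a two-coordinate model, Anonymous (2027, Theorem 4.3) prove that full-prefix replay is within a factor $(H+1)/(h+1)$ of the best candidate, however many candidates compete. In that model each candidate injects the same relative error at every step, so none can look accurate by chance. Once the injected error varies along the trajectory, a large pool may contain a poor candidate whose error happens to be small throughout the prefix.

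How much can such candidates cost? Concentration arguments do not answer this question, because the residuals may stay correlated for longer than the prefix lasts. We use a different mechanism. A residual sequence with many degrees of freedom on the prefix is unlikely to be small there. A sequence with few degrees of freedom nearly satisfies a short recurrence, which limits its later growth. Balancing the two cases gives the optimal dependence on the pool size.

Our contributions are:

- We prove an extrapolation inequality for stationary or dissipative log-concave sequences. It has no additive remainder and is uniform over dimensions and spectra.
- We deduce a bound on future error in terms of observed replay error, valid for a whole pool at once, and an oracle inequality for single- and multi-origin hindcasting.
- We prove a lower bound with the same exponent for all selectors. It holds already for fully observed, deterministic, linear dynamics with Gaussian initial data.

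## 2 BACKGROUND AND PROBLEM SETTING

Selection bias from repeated backtesting is well recognized (Bailey et al., 2014). Oracle inequalities for time series typically control it through weak dependence or mixing (Alquier & Wintenberger, 2012; Lerasle, 2011). Somalwar et al. (2026) compare single- and multi-step fitting for linear systems in the large-sample limit. We seek a multiplicative guarantee from a prefix of any length, against the realized future error of the best candidate. The closest result is the two-coordinate theorem above, whose model is a special case of ours.

Our upper bound is a probabilistic relative of the Turán–Nazarov inequality (Nazarov, 1994), without its restriction on the number of frequencies. The proof borrows an idea from the persistence bound of Feldheim et al. (2020): one unknown scale governs both an approximate recurrence and a small-ball probability, and therefore cancels. We apply this idea to extrapolation and track every prediction order to obtain the sharp exponent. The lower bound uses soft covering from information theory (Wyner, 1975; Cuff, 2013).

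### 2.1 Hindcast selection from a pool

Fix integers $1\le h\le H$ and $M\ge2$, and set $T=h+H$ and $\kappa=T/h\ge2$. A random trajectory $u^0,\dots,u^T$ lies in a finite-dimensional Euclidean space, and $u^0,\dots,u^h$ are observed. The pool consists of maps $F_1,\dots,F_M$, possibly repeated, fixed before the trajectory is drawn. For NOS it contains all searchable compositions.

Given normalizers $\nu_t>0$, define for $s\le t$
$$e^c_{s,t}:=\frac{F_c^{t-s}(u^s)-u^t}{\nu_t},\qquad d_c(s,t):=\|e^c_{s,t}\|,\qquad r^c_t:=e^c_{t,t+1}.$$
Taking $\nu_t=1$ gives absolute error, and $\nu_t=\|u^t\|$ gives normalized root-mean-square error (NRMSE). The replay score of length $\ell\le h$ and the future error are
$$S_\ell(c):=\frac1\ell\sum_{j=1}^{\ell}d_c(h-\ell,h-\ell+j),\qquad E_c:=\frac1H\sum_{j=1}^{H}d_c(h,h+j).$$
Let $S_{\mathcal H}$ be the average of $S_\ell$ over a set $\mathcal H$ of $J$ lengths that includes $h$. Hindcasting returns a minimizer $\widehat c$ of $S_{\mathcal H}$ over a retained beam $\mathcal R\subseteq\{1,\dots,M\}$. The beam may depend on the data in any way. Throughout, $C\ge1$ denotes an absolute constant whose value may change.

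### 2.2 Log-concave error memory

We impose three conditions on each candidate.

**(A1) Nonexpansive memory.** There is a deterministic matrix $R_c$ with $\|R_c\|\le1$ such that $e^c_{s,t+1}=R_ce^c_{s,t}+r^c_t$ for all $s\le t<T$.

**(A2) Log-concavity.** The vector $(r^c_0,\dots,r^c_{T-1})$ has a log-concave law, possibly degenerate or uncentered.

**(A3) Stationarity.** The matrix $\mathbb E[r^c_s(r^c_t)^\top]$ depends only on $t-s$.

The dependence between candidates is arbitrary. One of our bounds needs less than (A3). Call a finite random sequence $(X_t)$ *dissipative* if
$$\mathbb E\Big(\sum_t\langle a_t,X_{t+1}\rangle\Big)^2\le\mathbb E\Big(\sum_t\langle a_t,X_t\rangle\Big)^2\tag{1}$$
for all deterministic vectors $a_t$, where $t$ ranges over all indices but the last. Stationarity gives equality. Section 3.4 gives examples.

Some distributional condition such as (A2) is necessary.

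**Proposition 2.1 (Stationarity alone is insufficient).** *Under (A1) and (A3) alone, with two candidates, $E_{\widehat c}/\min_cE_c$ can exceed any prescribed constant with probability at least $1/2$.*

*Proof.* Let $k_0$ be uniform on $\{0,\dots,T-1\}$, and take $u^t=(k_0-t,0)$ and $\nu_t=1$. Let
$$F_1(k,z)=(k-1,z+\mathbf 1_{k=0}),\qquad F_2(k,z)=(k-1,z+\epsilon).$$
Both conditions hold. With probability $H/T\ge1/2$ we have $k_0\ge h$, so candidate 1 replays perfectly and is selected. Then $E_1\ge1/H$ and $E_2\le\epsilon H$. Let $\epsilon\downarrow0$. □

## 3 SUPPORT-TO-FUTURE TRANSFER OVER A POOL

We first bound a later value of a random sequence by its observed mean size. We then apply this bound to rollout errors and show that the resulting oracle factor has the optimal exponent.

### 3.1 An extrapolation inequality

**Theorem 3.1 (Log-concave extrapolation).** *Let $1\le m\le n$ be integers and let $p,\rho\ge1$. Let $X^\alpha=(X^\alpha_0,\dots,X^\alpha_{s_\alpha})$ be finitely many dissipative log-concave sequences in Euclidean spaces, with arbitrary joint law and $n\le s_\alpha\le\rho n$. For deterministic weights $w_\alpha\ge0$, with probability at least $1-e^{-p}$,*
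$$\sum_\alpha w_\alpha\|X^\alpha_{s_\alpha}\|\le C^m\,p\,e^{p/m}\rho^{(m-1)/2}\sum_\alpha\frac{w_\alpha}{n}\sum_{t=0}^{n-1}\|X^\alpha_t\|.\tag{2}$$

Both sides involve the same realization, and the factor contains no variance, correlation time, or dimension. The order $m$ is a free parameter. The proof is in Appendix A.

### 3.2 From replay error to future error

Fix $\delta\in(0,1)$ and an integer $1\le m\le h$, and put $p=\log(2M/\delta)$.

**Theorem 3.2 (Simultaneous forecast certificate).** *Assume (A1), (A2), and dissipative residuals. With probability at least $1-\delta/2$, every candidate satisfies*
$$E_c\le C^m\,p\,(2M/\delta)^{1/m}\kappa^{(m+1)/2}\,S_h(c).\tag{3}$$

The transfer bound of Anonymous (2027, Theorem 4.1) allows general Lipschitz candidates, but requires a bound on their one-step discrepancy at unobserved states. Equation (3) uses only the observed replay.

**Theorem 3.3 (Same-beam oracle inequality).** *Assume (A1)–(A3). With probability at least $1-\delta$, for every retained beam $\mathcal R$,*
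$$E_{\widehat c}\le J\,C^me^{C\sqrt p+p/H}\,(2M/\delta)^{1/m}\kappa^{(m+1)/2}\,\min_{c\in\mathcal R}E_c.\tag{4}$$

Both proofs are in Appendix B.

### 3.3 The minimax oracle factor

A *selector* is any measurable, possibly randomized, rule that chooses a candidate from the observed frames and the maps $F_1,\dots,F_M$. Its *oracle factor* is the infimum of those $\Gamma$ for which
$$\mathbb P\big(E_{\mathrm{selected}}\le\Gamma\min_cE_c\big)\ge2/3$$
on every instance satisfying (A1)–(A3) with $\nu_t=1$, in every dimension. Let $\Gamma_\star$ be the infimum over selectors. Let $\Gamma_{\rm HC}$ be the factor of hindcasting over the whole pool with $\mathcal H=\{h\}$. For $x\ge0$, define
$$\Phi(x):=\min_{m\in\{1,\dots,h\}}\Big\{\frac xm+\frac{m+1}2\log\kappa\Big\}.\tag{5}$$

**Theorem 3.4 (The price of search).** *For all $1\le h\le H$ and $M\ge2$, writing $\Phi=\Phi(\log M)$,*
$$\Phi/C-C\le\log\Gamma_\star\le\log\Gamma_{\rm HC}\le C\Phi\tag{6}$$
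*and*
$$\Big(1-\frac C{\sqrt{\log\kappa}}\Big)\Phi\le\log\Gamma_\star\le\log\Gamma_{\rm HC}\le\Big(1+\frac C{\sqrt{\log\kappa}}\Big)\Phi.\tag{7}$$

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Table 1 evaluates (5) in three regimes.

Table 1: Common leading term of $\log\Gamma_\star$ and $\log\Gamma_{\rm HC}$ as $\kappa\to\infty$.

| Pool size | Leading term |
|---|---|
| $M\le\kappa$ | $\log(M\kappa)$ |
| $\log\kappa\ll\log M\ll h^2\log\kappa$ | $\sqrt{2\log M\log\kappa}$ |
| $\log M\gg h^2\log\kappa$ | $(\log M)/h$ |

Search has a price even when $H=h$: by (6), the optimal factor is then $\exp(\Theta(\sqrt{\log M}))$ for $C\le\log M\le h^2$. At a fixed horizon ratio, $\Phi$ stops decreasing once the prefix contains about $\sqrt{2\log M/\log\kappa}$ transitions, so denser sampling cannot remove this price. One-step selection does not attain the law. Its factor is at least $(H+1)/2$ already for two candidates (Anonymous, 2027, Theorem 4.3), which is unbounded at fixed $M$ and $\kappa$.

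**Intuition.** The inverse of $\Phi$ is
$$\Psi(y):=\sum_{j=1}^h(y-j\log\kappa)_+.\tag{8}$$
Suppose a rollout error varies on the time scale $T$ and eventually reaches $K$ times the best error. On the prefix, its $j$th Taylor term has relative size about $K\kappa^{-j}$. The candidate looks competitive if every term larger than one has an unusually small coefficient. Heuristically, this has probability $\prod_j\min(1,\kappa^j/K)=e^{-\Psi(\log K)}$, so such candidates appear when $\log M\approx\Psi(\log K)$. Theorem 3.4 shows that no other spectrum is substantially worse and that no selector can avoid this loss.

### 3.4 PDE realizations

**Two-coordinate memory.** Take $u^t=(a^t,0)$ with $0<a<1$, $F_c(s,z)=(as,b_cs+\rho_cz)$, and $\nu_t=a^t$. Then $r^c_t=(0,b_c/a)$ is constant and $R_c=(\rho_c/a)\mathrm{Id}$. Conditions (A1)–(A3) hold whenever $|\rho_c|\le a$. This includes the model of Anonymous (2027, Theorem 4.3) and also allows negative memory.

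**Advection–diffusion.** Let $u^t=G^tu^0$ on a periodic grid, where $G$ is a Fourier multiplier of modulus at most one. Let $u^0$ be log-concave with translation-invariant second moment $\Sigma$, as for a homogeneous Gaussian field. Let the candidates be arbitrary linear maps of norm at most one, a class closed under composition. With $\nu_t=1$, we have $R_c=F_c$ and $r^c_t=(F_c-G)G^tu^0$.

The two sides of (1) have the form $y^\top G\Sigma G^\top y$ and $y^\top\Sigma y$. In the Fourier basis, $G\Sigma G^\top\preceq\Sigma$. Theorem 3.2 therefore holds uniformly in speed, diffusivity, initial spectrum, and resolution. If the multipliers have modulus one, as for pure advection or dispersion, Theorem 3.3 also holds.

**Forced equilibria.** For the same candidates, any stationary Gaussian trajectory satisfies (A1)–(A3), since $r^c_t=F_cu^t-u^{t+1}$. This covers partially observed linear PDEs in equilibrium under Gaussian forcing.

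In the last two examples, passing to NRMSE multiplies (3) by at most $\Lambda:=\max_t\|u^t\|/\min_t\|u^t\|$ and (4) by at most $\Lambda^2$. For norm-conserving flows, $\Lambda=1$.

## 4 CONCLUSION

We determined how the oracle factor of support-only selection grows with the number of candidates, and showed that hindcasting has the optimal exponent. The result is a worst-case statement on the logarithmic scale. Its constants are not optimized, and we identify the leading constant only as $\kappa\to\infty$. The assumptions cover linear error memory, and we do not claim that they hold for the nonlinear networks in the NOS benchmarks. By Proposition 2.1, an extension to such networks must still exclude rare, isolated errors.

## A PROOF OF THE EXTRAPOLATION INEQUALITY

Write $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. Linear images and independent sums preserve log-concavity. We use two further facts (Lovász & Vempala, 2007; collected in Balcan & Long, 2013, Section 3).

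**(F1)** A scalar log-concave $Y$ satisfies $\mathbb P(|Y|>t\|Y\|_{L^2})\le e^{1-t}$. Hence $\|Y\|_{L^p}\le C_0p\|Y\|_{L^2}$ for $p\ge1$, with $C_0$ absolute.

**(F2)** A log-concave density on $\mathbb R^m$ with mean zero and identity covariance is at least $2^{-8m}$ on the centered ball of radius $1/9$. It is at most $e\,2^{8m}m^{m/2}$ everywhere.

### A.1 Small balls and recurrences

**Lemma A.1 (Uncentered small balls).** *If $Z\in\mathbb R^m$ is log-concave and $\mathbb EZZ^\top$ is nonsingular, then for $y>0$,*
$$\mathbb P\Big(\sum_i|Z_i|\le y\Big)\le C^{m^2}y^m(\det\mathbb EZZ^\top)^{-1/2}.$$

*Proof.* Let $f$ be a density as in (F2). By log-concavity, on the ball with center $x/2$ and radius $1/18$ we have $f\ge\min\{f(x),2^{-8m}\}\ge(Cm)^{-m}f(x)$. Since $\int(1+\|z\|^2)f(z)\,dz=m+1$, integrating over this ball gives
$$f(x)\le C^{m^2}/(1+\|x\|^2).$$

By adding a vanishing independent Gaussian, we may assume that $Z$ has a density. Change coordinates linearly so that $\mathbb EZZ^\top=\mathrm{Id}$ and $\mathbb EZ=(\mu,0,\dots,0)$. The covariance is then $\mathrm{diag}(\sigma^2,1,\dots,1)$ with $\sigma^2+\mu^2=1$. The event becomes $Z\in K$, where $K$ is symmetric and convex. Its volume $|K|$ is at most $(2y)^m$ divided by the square root of the original determinant. The density of $Z$ is at most
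$$C^{m^2}\frac{\sigma}{\sigma^2+(x_1-\mu)^2}.$$
For $|x_1|\le1/2$ the fraction is at most $4$. By Brunn's theorem, the volume of the section of $K$ at $x_1$ is nonincreasing in $|x_1|$, so it is at most $|K|$ when $|x_1|>1/2$. The fraction integrates to $\pi$ over $x_1$. Thus $\mathbb P(Z\in K)\le C^{m^2}(4+\pi)|K|$. □

The *prediction errors* $v_j$ of a scalar sequence are the $L^2$ distances from $Y_j$ to the linear span of $Y_0,\dots,Y_{j-1}$.

**Lemma A.2 (A common scale).** *Let $Y_0,\dots,Y_k$ be scalar, dissipative, and log-concave, with $k\ge m-1$. Put $\tau=\min_{0\le j<m}\binom kjv_j$. There is a linear combination $Z$ of the $Y_i$ with $\|Z\|_{L^2}\le\tau$ and*
$$|Y_k|\le\Big(\sum_{i<m-1}2^i\binom ki\Big)\sum_{i<m-1}|Y_i|+|Z|.\tag{9}$$
*If $\tau>0$, every log-concave $(Y'_0,\dots,Y'_{m-1})$ with prediction errors $v'_j\ge v_j$ satisfies, for all $\lambda>0$,*
$$\mathbb E\exp\Big(-\frac\lambda\tau\sum_{i<m}|Y'_i|\Big)\le C^{m^2}\lambda^{-m}\prod_{j<m}\binom kj.\tag{10}$$

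*Proof.* For a complex polynomial $f=\sum f_ix^i$, put $f[Y]=\sum f_iY_i$ and $\|f\|=\|f[Y]\|_{L^2}$. Applying (1) to real and imaginary parts gives $\|xf\|\le\|f\|$ when $\deg f<k$.

Let $j$ be the smallest index attaining $\tau$. Let $\pi_j$ be a real monic polynomial of degree $j$ orthogonal to all lower degrees, so that $\|\pi_j\|=v_j$. Its zeros $\zeta_1,\dots,\zeta_j$ lie in the closed unit disc, by a classical argument (see Simon, 2005). Indeed, if $\pi_j=(x-\zeta)f$, then $\|f\|\ge v_{j-1}>0$ and
$$\|f\|^2\ge\|xf\|^2=\|\pi_j\|^2+|\zeta|^2\|f\|^2.$$

Let $\mathsf h_a$ denote the sum of all monomials of degree $a$ in its arguments. Newton interpolation gives
$$x^k=\sum_{i<j}\mathsf h_{k-i}(\zeta_1,\dots,\zeta_{i+1})\prod_{l=1}^{i}(x-\zeta_l)+\mathsf h_{k-j}(\zeta_1,\dots,\zeta_j,x)\,\pi_j(x).$$
This is division by $\pi_j$, so the sum and the last term are both real polynomials. There are $\binom ki$ monomials of degree $k-i$ in $i+1$ variables. The coefficients of the $i$th summand therefore have total modulus at most $2^i\binom ki$. The last term has norm at most $\binom kjv_j=\tau$. Applying $f\mapsto f[Y]$ proves (9).

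The second-moment matrix of $Y'$ has determinant $\prod_j(v'_j)^2$, and $v'_j\ge\tau/\binom kj$ for every $j<m$. Lemma A.1 gives
$$\mathbb P\Big(\sum_i|Y_i'|\le y\tau\Big)\le C^{m^2}y^m\prod_{j<m}\binom kj.$$
Integrating against $\lambda e^{-\lambda y}\,dy$ and absorbing $m!$ into $C^{m^2}$ proves (10). □

### A.2 A bound that is stable under sums

Fix $m$. Call a pair $(D,N)$ of nonnegative random variables *$(A,\Delta)$-controlled* if there are a number $\tau\ge0$ and a random variable $Q\ge0$ such that
$$D\le AN+Q,\qquad\|Q\|_{L^p}\le C_0p\tau\quad(p\ge1),$$
and, when $\tau>0$,
$$\mathbb Ee^{-\lambda N/\tau}\le(\Delta/\lambda)^m\quad(\lambda>0).$$
Control is preserved by decreasing $D$, by increasing $N$, $A$, or $\Delta$, and by multiplying $D$ and $N$ by a common nonnegative constant. If $(D,bN)$ is $(A,\Delta)$-controlled, then $(D,N)$ is $(bA,b\Delta)$-controlled.

**Lemma A.3.** *A finite sum of $(A,\Delta)$-controlled pairs is $(A,\Delta)$-controlled. For such a pair and $p\ge1$, with probability at least $1-e^{-p}$,*
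$$D\le(A+Cp\,e^{p/m}\Delta)N.$$

*Proof.* Take $Q=\sum Q_i$ and $\tau=\sum\tau_i$. The moment bound follows from Minkowski's inequality. The Laplace bound follows from convexity:
$$e^{-\lambda\sum_i N_i/\tau}\le\sum_{i:\tau_i>0}\frac{\tau_i}\tau e^{-\lambda N_i/\tau_i}.$$
The second claim is immediate if $\tau=0$. Otherwise, Markov's inequality gives
$$\mathbb P\big(Q>eC_0(p+1)\tau\big)\le e^{-p-1},\qquad\mathbb P(N\le y\tau)\le e(\Delta y)^m.$$
Take $y=e^{-(p+2)/m}/\Delta$. Outside the two events, $Q\le Cp\,e^{p/m}\Delta N$. □

### A.3 Proof of Theorem 3.1

First consider one scalar sequence with target $s\in[n,\rho n]$. Put $N=n^{-1}\sum_{t<n}|X_t|$ and $q=\lfloor n/m\rfloor$, so that $qm\le n\le2qm$. We claim that $(|X_s|,N)$ is controlled with parameters
$$A=C^m\rho^{m-1},\qquad\Delta=C^m\rho^{(m-1)/2}.\tag{11}$$

*Step 1: one residue class.* For $0\le r<q$, let $N_r=\sum_{i<m}|X_{r+iq}|$. A time $t=r+kq\le s$ has $k\le2\rho m$, so
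$$\binom kj\le\frac{(2\rho m)^j}{j!}\le e^{2m}\rho^j.$$
If $k\ge m-1$, apply Lemma A.2 to $Y_i=Y_i'=X_{r+iq}$ and use (F1). This shows that $(|X_t|,N_r)$ is controlled with parameters (11). If $k<m-1$, the same holds because $|X_t|\le N_r$.

*Step 2: varying the stride.* A single $N_r$ need not be comparable to $N$, so we spread the target over the residue classes. For each $w\in\{1,\dots,q\}$, apply Lemma A.2 with $k=m-1$ to the progression of stride $w$ ending at $s$. This gives
$$|X_s|\le3^m\sum_{i=1}^{m-1}|X_{s-iw}|+|Z_w|.\tag{12}$$
The progression starts at $s-(m-1)w\ge q$. By (1), its prediction errors are no larger than those of the earlier progression $(X_{r+iw})_{i<m}$, for any $0\le r<q$. Equation (10) therefore shows that $(|Z_w|,\sum_{i<m}|X_{r+iw}|)$ is $(0,C^m)$-controlled. The earlier progressions lie in $[0,n-1]$, and
$$\frac1q\sum_{r<q}\sum_{i<m}|X_{r+iw}|\le\frac{mn}qN\le2m^2N.$$
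By Lemma A.3, $(|Z_w|,N)$ is $(0,C^m)$-controlled.

*Step 3: averaging.* For $1\le i<m$, the map $w\mapsto(s-iw)\bmod q$ takes each value at most $\gcd(i,q)\le m$ times. Hence
$$\frac1q\sum_{w=1}^q\sum_{i=1}^{m-1}N_{(s-iw)\bmod q}\le\frac{m^2}q\sum_{r<q}N_r\le2m^3N.$$
Average (12) over $w$ and apply Step 1 to each $|X_{s-iw}|$. Together with Step 2 and Lemma A.3, this proves the claim.

*Step 4: vectors and sums.* For a uniform sign vector $\theta$, Khintchine's inequality gives $\|x\|/\sqrt3\le\mathbb E_\theta|\langle\theta,x\rangle|\le\|x\|$. Apply the claim to each scalar sequence $\langle\theta,X^\alpha_t\rangle$, average over $\theta$, and sum with weights $w_\alpha$. Lemma A.3 yields (2) with the factor
$$C^m\big(\rho^{m-1}+p\,e^{p/m}\rho^{(m-1)/2}\big).$$
If $p\ge\binom m2\log\rho$, the second term dominates and (2) follows. Otherwise $m\ge2$ and $e^{p/(m-1)}\rho^{(m-2)/2}\le e^{p/m}\rho^{(m-1)/2}$. In that case (2) follows from its version for $m-1$ with the same constant, and induction completes the proof. □

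## B PROOFS OF THE TRANSFER BOUNDS

Fix a candidate and omit its index. For $a\le s\le t$, condition (A1) gives $e_{a,t}=R^{t-s}e_{a,s}+e_{s,t}$. Therefore
$$d(a,t)\le d(a,s)+d(s,t),\qquad d(s,t)\le d(a,s)+d(a,t).\tag{13}$$
For each lag $\ell$, the sequence
$$X^{(\ell)}_s:=e_{s,s+\ell}=\sum_{i<\ell}R^{\ell-1-i}r_{s+i},\qquad0\le s\le T-\ell,$$
is a fixed linear filter of the residuals. It inherits log-concavity, and it is dissipative or stationary whenever they are.

*Proof of Theorem 3.2.* Put $b=\lceil h/(2m)\rceil$ and $n=h-b+1$. Then $h/2<n\le h$. Also $n\ge m$: either $h\le2m$ and $n=h$, or $n>h/2>m$.

By (13), each $d(h,h+j)$ is bounded by a sum of at most $\lceil H/b\rceil\le2m\kappa$ terms $\|X_s^{(\ell)}\|$ with $\ell\le b$ and $n\le h\le s\le2\kappa n$. Thus $E_c$ is bounded by a weighted sum of such terms, with total weight at most $2m\kappa$. For each $\ell\le b$, the second inequality in (13) gives
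$$\frac1n\sum_{s<n}\|X_s^{(\ell)}\|\le\frac1n\sum_{s<n}\big(d(0,s)+d(0,s+\ell)\big)\le4S_h(c).$$
Theorem 3.1 with $\rho=2\kappa$ proves (3) for this candidate, with failure probability at most $e^{-p}=\delta/(2M)$. Take a union bound. □

*Proof of Theorem 3.3.* We run the same argument backward in time. Put
$$m'=\min\{H,\lceil\sqrt p\rceil\},\qquad b=\lceil H/(2m')\rceil,\qquad n=H-b+1\ge\max\{m',H/2\}.$$
The score $S_{\mathcal H}(c)$ is a convex combination of values $d(s,t)$ with $0\le s<t\le h$. It is therefore bounded by a weighted sum of terms $\|X_s^{(\ell)}\|$ with $s<h$ and $\ell\le b$, of total weight at most $\lceil h/b\rceil\le2m'$.

By (A3), the reversed sequence $i\mapsto X^{(\ell)}_{T-b-i}$ is stationary. Its first $n$ entries correspond to $h\le s\le T-b$. By (13) with $a=h$, their mean norm is at most $4E_c$. The targets $s<h$ have reversed indices in $[n,4n]$. Theorem 3.1 and a union bound give, with probability at least $1-\delta/2$,
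$$S_{\mathcal H}(c)\le C^{m'}p\,e^{p/m'}E_c\le e^{C\sqrt p+p/H}E_c\quad\text{for all }c.\tag{14}$$
For every $c\in\mathcal R$ we have $S_h(\widehat c)\le JS_{\mathcal H}(\widehat c)\le JS_{\mathcal H}(c)$. Combine this with (3) and (14), and absorb the factor $p$ into $e^{C\sqrt p}$. □

*Upper bounds in Theorem 3.4.* Let $x=\log M$ and let $m$ attain (5). Directly from (5),
$$1\le m\le\frac{2\Phi}{\log\kappa},\qquad\sqrt x\le\frac\Phi{\sqrt{2\log\kappa}},\qquad\frac xH\le\frac\Phi{\kappa-1}.\tag{15}$$
Theorem 3.3 with $\delta=1/3$ gives
$$\log\Gamma_{\rm HC}\le\Phi+C(m+\sqrt x+x/H)\le\Phi+C\Phi/\sqrt{\log\kappa}.$$
Since $\kappa\ge2$, both upper bounds follow. □

## C THE LOWER BOUND

### C.1 A linear system that hides the best candidate

Fix $A>0$ and an integer $n\ge1$. For $g=(\gamma,\gamma',\eta)\in\mathbb R^D$, where $\gamma,\gamma'\in\mathbb R^{n+1}$ and $\eta=(\eta_{1-h},\dots,\eta_T)$, define
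$$P_t(g)=A\sum_{k=0}^n\Big(\gamma_k\cos\frac{kt}T+\gamma_k'\sin\frac{kt}T\Big),\qquad\xi_t(g)=\frac1{\sqrt{2h}}\sum_{i=0}^{h-1}\eta_{t-i}.$$
Rotating each pair $(\gamma_k,\gamma'_k)$ and cyclically shifting $\eta$ gives an orthogonal matrix $U$ with $P_t(g)=P_0(U^tg)$ and $\xi_t(g)=\xi_0(U^tg)$ for integers $0\le t\le T$.

The state is $(W,z)\in\mathbb R^{D\times N}\times\mathbb R$. Given $\theta_0,\dots,\theta_M\in\mathbb R^N$ and an index $c^*\in\{1,\dots,M\}$, define the candidates and the true map by
$$F_c(W,z)=\big(UW,\;z+(P_1-P_0)(W\theta_c)\big),$$
$$G(W,z)=F_{c^*}(W,z)+\big(0,\;(\xi_1-\xi_0)(W\theta_0)\big).$$
Start from $z=0$ and a matrix $W_0$ with independent $\mathcal N(0,1/N)$ entries. For fixed $(\theta,c^*)$, the residuals are stationary and Gaussian, and (A1) holds with $R_c=\mathrm{Id}$.

Now draw the $\theta_c$ as independent standard Gaussian vectors and $c^*$ uniformly. It suffices to show that every selector fails with average probability above $1/3$, since some fixed $(\theta,c^*)$ is then at least as hard.

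Put $g_c=W_0\theta_c$. Given $W_0$, these vectors are independent with law $\mathcal N(0,W_0W_0^\top)$. As $N\to\infty$, their conditional joint law approaches the standard Gaussian law in expected total variation. Our failure probabilities will exceed $1/3$ by a fixed margin, so we may treat the $g_c$ as standard Gaussian.

Given $W_0,g_1,\dots,g_M$, the vectors $\theta_1,\dots,\theta_M$ are independent of $(c^*,g_0)$. For fixed $W_0$, any selector $\widehat c$ is therefore a randomized function of $g_1,\dots,g_M$ and the rescaled observed increments
$$Y_t=\sqrt h\,(z_{t+1}-z_t)=\sqrt h\,(P_{t+1}-P_t)(g_{c^*})+Z_t,\qquad0\le t<h.$$
Here $Z_t=(\eta_{t+1}-\eta_{t+1-h})/\sqrt2$, with $\eta$ taken from $g_0$. These are independent standard Gaussians. Write $Y=B_0g_{c^*}+Z$.

Define the linear functional $V(g)=H^{-1}\sum_{j=1}^H(P_{h+j}-P_h)(g)$. The triangle inequality and $\mathbb E(\xi_t-\xi_s)^2\le1$ give
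$$E_{\widehat c}\ge|V(g_{\widehat c})-V(g_{c^*})|-E_{c^*},\qquad\mathbb P(E_{c^*}>10)\le0.1.$$
Suppose that, for some $a>0$, every selector satisfies
$$\mathbb P\big(|V(g_{\widehat c})-V(g_{c^*})|>a\big)\ge0.45.\tag{16}$$
Then $E_{\widehat c}>(a/10-1)E_{c^*}$ with probability at least $0.35$. Hence **(16) implies $\Gamma_\star\ge\max\{1,a/10-1\}\ge a/20$.**

The same instances are hard under NRMSE. Multiplying $W_0$ by a large constant and dividing the $\theta_c$ by it leaves all errors unchanged and makes $\Lambda\to1$ in probability.

### C.2 Information in the prefix and uncertainty in the future

In the next lemma, $g$ is standard Gaussian and $Y=B_0g+Z$.

**Lemma C.1.** *We have $\frac12\log\det\mathrm{Cov}(Y)\le\Psi(\log A+2n)+4/3$. If $A\le\kappa^n$, then*
$$\sigma:=\sqrt{\mathrm{Var}(V(g)\mid Y)}\ge\frac{A(2/3)^n}{32n}.\tag{17}$$

*Proof.* Regard $f(t)=(P_{t+1}-P_t)(g)$ as a function of real $t$. Its derivative of order $j-1$ has $L^2$ norm at most $A\sqrt{n+1}\,(n/T)^j$. The $j$th largest eigenvalue $\lambda_j$ of $B_0B_0^\top$ is at most the mean squared distance from $B_0g$ to any fixed subspace of dimension $j-1$. Approximating $f$ by its Taylor polynomial of degree $j-2$ at zero, interpreted as zero when $j=1$, gives
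$$\sqrt{\lambda_j}\le h\,\frac{h^{j-1}}{(j-1)!}\,A\sqrt{n+1}\Big(\frac nT\Big)^j\le Ae^{2n}\kappa^{-j}.$$
The last step uses $n^{j-1}/(j-1)!\le e^n$ and $n\sqrt{n+1}\le e^n$. Now use $\frac12\log(1+t^2)\le(\log t)_++\frac12\min(t,1/t)^2$ at $t=Ae^{2n}\kappa^{-j}$ and sum over $1\le j\le h$. Since $\kappa\ge2$, the second terms sum to at most $4/3$.

For (17), choose a deterministic $v$ with $P_t(v)=A\sin^n(t/T)$. By Parseval's identity we may take $\|v\|^2\le2$. On $[0,h]$, the unit increments of this function are at most $An\kappa^{-n}/h\le n/h$, so $\|B_0v\|\le n$.

The function increases on $[0,T]$. At least a quarter of the future times have $t/T\ge3/4$, while $h/T\le1/2$. Therefore
$$V(v)\ge\frac A4\big(\sin^n\tfrac34-\sin^n\tfrac12\big)\ge\frac A{16}(2/3)^n.$$
The conditional covariance of $g$ is $(\mathrm{Id}+B_0^\top B_0)^{-1}$. Cauchy–Schwarz gives $\sigma^2\ge V(v)^2/(\|v\|^2+\|B_0v\|^2)$, which proves (17). □

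The next lemma is the Gaussian case of soft covering (see Cuff, 2013). We include its proof.

**Lemma C.2.** *Let $g_1,\dots,g_M$ and $Z$ be independent standard Gaussian vectors, and let $c^*$ be an independent uniform index. For a nonzero matrix $B$, put $I=\frac12\log\det(\mathrm{Id}+BB^\top)$. If $\log M\ge I+10\sqrt I+6$, the joint law of $(g_1,\dots,g_M)$ and $Bg_{c^*}+Z$ is within total variation $0.05$ of the product of its two marginals.*

*Proof.* Let $L(g,y)$ be the density of $\mathcal N(Bg,\mathrm{Id})$ relative to $\mathcal N(0,\mathrm{Id}+BB^\top)$. The joint law has density $M^{-1}\sum_cL(g_c,y)$ relative to the product law. Split $L$ according to whether it exceeds $e^\beta$, where $\beta=I+10\sqrt I$. Given $y$, the average of the bounded parts has variance at most $e^\beta/M$. Bounding the other parts by their means shows that the total variation is at most
$$\tfrac12\sqrt{e^\beta/M}+\mathbb P\big(\log L(g,Bg+Z)>\beta\big).$$
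With $y=Bg+Z$,
$$\log L=I+\tfrac12\big(y^\top(\mathrm{Id}+BB^\top)^{-1}y-\|Z\|^2\big).$$
This has mean $I$ and variance $\sum_js_j^2/(1+s_j^2)\le2I$, where $s_j$ are the singular values of $B$. By Chebyshev's inequality, the total variation is at most $e^{-3}/2+0.02<0.05$. □

### C.3 Large and small pools

**Proposition C.3.** *Always $\Gamma_\star\ge\kappa/C$. Moreover, with $x=\log M$, if $A\le\kappa^n$ and $\Psi(\log A+2n)\le x-10\sqrt x-12$, then*
$$\Gamma_\star\ge\frac{A(2/3)^n}{Cn}.$$

*Proof.* We begin with the second claim. Put $a=\sigma/100$. Introduce an auxiliary variable $Y'=V(g_{c^*})/a+Z'$, hidden from the selector, where $Z'$ is an independent standard Gaussian. Then $\mathrm{Var}(Y'\mid Y)=10001$. The pair $(Y,Y')$ has the form required by Lemma C.2, and Lemma C.1 gives
$$I\le\Psi(\log A+2n)+\tfrac43+\tfrac12\log10001\le x-10\sqrt x-6.$$
Thus Lemma C.2 applies.

Under the product law, $Y'$ is conditionally Gaussian with variance $10001$ given everything the selector uses. The event $|Y'-V(g_{\widehat c})/a|\le4$ therefore has probability at most $0.04$ under that law, and at most $0.09$ under the true law. Since $\mathbb P(|Z'|>3)<0.01$,
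$$\mathbb P\big(|V(g_{\widehat c})-V(g_{c^*})|\le a\big)\le0.1.$$
So (16) holds, and (17) gives the claim.

For the first claim, use two candidates, repeated to fill the pool. Take $n=1$ and $A=\kappa/100$. Then $\mathbb E\|B_0g\|^2\le(Ah/T)^2=10^{-4}$. Replacing $Y$ by $Z$ changes the law of $(g_1,g_2,c^*,Y)$ by at most $0.01$ in total variation, so $\mathbb P(\widehat c\ne c^*)\ge0.49$.

By (17), the Gaussian variable $V(g_1)-V(g_2)$ has standard deviation at least $A/48$. Its modulus exceeds $A/2000$ with probability at least $0.98$. Hence (16) holds with $a=A/2000$. □

*Lower bounds in Theorem 3.4.* Put $x=\log M$, $x'=(x-10\sqrt x-12)_+$, and $y=\Phi(x')$. By (5) and (8),
$$\Psi(y)=\max_{0\le m\le h}\Big\{my-\frac{m(m+1)}2\log\kappa\Big\}\le x'.$$
Define $A$ by $\log A=(y-2)/(1+2/\log\kappa)$.

Suppose first that $A\ge\kappa$. Then $y>\log\kappa=\Phi(0)$, so $x'>0$. Take $n=\lceil\log A/\log\kappa\rceil$. Then $A\le\kappa^n$ and $\log A+2n\le y$, so Proposition C.3 applies. Since $n\log(3/2)+\log n\le n/2+C$,
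$$\log\Gamma_\star\ge\Big(1-\frac1{2\log\kappa}\Big)\log A-C.$$
If $A<\kappa$, the same inequality follows from $\Gamma_\star\ge\kappa/C$. In both cases,
$$\log\Gamma_\star\ge\frac{2\log\kappa-1}{2\log\kappa+4}\,\Phi(x')-C.\tag{18}$$

The coefficient in (18) is at least $1/15$ for $\kappa\ge2$. The function $\Phi$ is increasing and $1$-Lipschitz, and $\Phi(x/2)\ge\Phi(x)/2$. Because $x'\ge x/2-C$, we obtain $\Phi(x')\ge\Phi(x)/2-C$, which proves the lower bound in (6).

The coefficient is also at least $1-C/\log\kappa$, and $\Phi(x')\ge\Phi(x)-10\sqrt x-12$. Together with (15), this proves the lower bound in (7). □
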